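# How well can an instrument estimate a population-average hazard ratio?

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez-Camblor, MacKenzie and O'Malley proposed a root-$n$ estimator of the hazard ratio in the marginal structural Cox model. It accepts non-binary treatments and instruments and makes no homogeneity assumption. We determine what any estimator can achieve in this generality under the usual instrumental variable conditions. We assume a bounded treatment, a bounded log hazard ratio, independent censoring, a confounder that changes the treatment odds by at most a fixed factor, and a known joint law of instrument and treatment. For every such law we prove a finite-sample lower bound, given by the solution of one equation. It is attained up to a constant for finite-valued and for continuous treatments. Root-$n$ estimation is possible if and only if the study contains a trial with perfect compliance. Without censoring, the optimal rate is $1/\log n$ for continuous treatments and for binary treatments with overlap, and in the second case we find the exact constant. For the instrument–treatment law in the original simulation study, the optimal rate is slower than every power of $n$.

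## 1. Introduction

Treatment effects on time-to-event outcomes are usually reported as hazard ratios from the Cox model [1]. In the marginal structural Cox model [2], this ratio compares the survival that a whole population would have under two treatment levels. A randomized trial with perfect compliance estimates it at the rate $n^{-1/2}$. When the treatment is confounded, one hopes that an instrumental variable can replace the randomization.

MacKenzie et al. [3] inserted the instrument into the Cox score. Wang et al. [4] pointed out that the resulting equation is only approximately unbiased. They obtained a root-$n$ estimator for a binary treatment and a binary instrument, assuming that instrument and confounder do not interact in their effect on treatment. Tedesco et al. [5] obtained one for discrete treatments under rank invariance. Martínez-Camblor et al. [6] state consistency and asymptotic normality for the estimator of [3] with neither restriction, for general treatments and instruments. This raises the question of whether any estimator has these properties when the instrument is simply valid.

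Without homogeneity, earlier work mostly gives bounds on the effect [7]. These narrow under Tan's sensitivity model [8], which has been applied to marginal structural models [9] and to survival curves [10]. Closest to our setting, Olivas-Martinez and Tchetgen Tchetgen [11] combine that model with a discrete instrument and derive sharp bounds on mean effects. A second line of work identifies selection models "at infinity", using either extreme instrument values [12, 13] or extreme outcomes [14]. Khan and Tamer [15] showed that the first route gives tail-dependent rates, and Goh [16] studied optimal rates under smoothness conditions. We know of no corresponding optimal rate for the population-average hazard ratio.

Here we find that rate. Both kinds of identification at infinity take part, because proportional hazards lets long follow-up compensate for imperfect compliance. The lower bound holds for every instrument and every bounded treatment, and for arbitrarily mild confounding. It is matched for finite-valued and continuous treatments, provided that confounding is bounded or follow-up is limited.

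Section 2 gives the assumptions and Section 3 defines the rate. Section 4 states the theorems, and Section 5 evaluates them in particular designs. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Framework and assumptions

Let $X\in[0,1]$ be the treatment, $W$ the instrument, $U$ an unmeasured confounder, $T$ the failure time and $C\le\infty$ the censoring time. Both $W$ and $U$ may take values in any standard Borel space. We observe $n$ independent copies of $(W,X,T\wedge C,I(T\le C))$. The law $Q$ of $(W,X)$ is called the *first stage*. We treat it as known, which only strengthens the lower bounds.

Fix $B\in(0,\infty)$ and $\Gamma\in(1,\infty]$. Fix also a non-increasing, right-continuous function $K:[0,\infty)\to[0,1]$ with $K(s_0)>0$ for some $s_0\in(0,1]$.

**Assumption 1** (independence). $W\perp U$.

**Assumption 2** (exclusion). $P(T>t\mid X=x,W=w,U=u)=S_x(t\mid u)$ does not depend on $w$.

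**Assumption 3** (marginal Cox model). For some $|\beta|\le B$ and some absolutely continuous, unbounded cumulative hazard $\Lambda$,
$$S_x(t):=E\{S_x(t\mid U)\}=e^{-\Lambda_x(t)},\qquad \Lambda_x(t)=e^{\beta x}\Lambda(t).$$

**Assumption 4** (censoring). $C$ is independent of $(T,X,W,U)$, and $P(C>t)\ge K(\Lambda(t))$.

**Assumption 5** (size of the confounding). For almost all $(w,u)$ and every Borel set $D$, the probabilities $\pi=P(X\in D\mid w,u)$ and $p=P(X\in D\mid w)$ satisfy
$$\Gamma^{-1}p(1-\pi)\le \pi(1-p)\le \Gamma p(1-\pi).$$

Assumption 5 is the odds bound of [8, 11], stated for $U$. It is void when $\Gamma=\infty$. The choice $K\equiv1$ means no censoring. We say that follow-up is *limited* if $K(\bar s)=0$ for some finite $\bar s$. We call the treatment *continuous* if its law given $W$ has no atoms.

Assumptions 1 and 2 are the usual instrumental conditions [4], and the simulations of [6] obey them. The theorems of [6] instead assume $W\perp(T,C)\mid X$ and $W\perp U\mid X$. For a binary treatment and a randomized instrument, the latter condition excludes confounding, by a well-known argument. For bounded $f$ and $g$ it gives
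$$0=\operatorname{cov}\{f(W),g(U)\}=\operatorname{var}(X)\,d_f\,d_g,$$
where $d_f$ and $d_g$ are the differences in means between the two treatment groups. A relevant instrument then forces $U\perp(W,X)$. We therefore work with Assumptions 1 and 2.

Let $\mathcal P$ be the class of all models with first stage $Q$ that satisfy Assumptions 1–5. For a fixed $\alpha\in(0,1/2)$, the *minimax error* is
$$R_n=\inf\Big\{d:\ \sup_{P\in\mathcal P}P(|\hat\beta-\beta|>d)\le\alpha\ \text{ for some estimator }\hat\beta\Big\}.$$

## 3. Information in the marginal structural Cox model

Define the *non-compliance probability* and the observable survival function by
$$\xi(x,w)=P(X\ne x\mid W=w),\qquad G_{x,w}(t)=P(T>t\mid X=x,W=w).$$
The following lemma restates the standard bounds of [7, 8].

**Lemma 1.** Under Assumptions 1–5, for $Q$-almost all $(w,x)$ and all $t$, we have $|S_x(t)-G_{x,w}(t)|\le\xi(x,w)$. If $\Gamma<\infty$, then also
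$$1-(1-\Gamma^{-1})\xi(x,w)\le \frac{S_x(t)}{G_{x,w}(t)}\le 1+(\Gamma-1)\xi(x,w),\tag{1}$$
and hence $|\log G_{x,w}(t)+\Lambda_x(t)|\le(\Gamma-1)\xi(x,w)$. If $\Gamma<\infty$ or $\xi(x,w)<1$, then $G_{x,w}$ is absolutely continuous. $\square$

Bounded confounding thus shifts a cumulative hazard by an amount of order $\xi$, whereas $\beta$ multiplies it. When the cumulative hazard has reached $s$, a change of size $r$ in $\beta$ can be told apart from confounding among the subjects with $\xi\lesssim rs$. Since $\Lambda$ is unknown, these subjects must also differ in treatment. Writing $\xi=\xi(X,W)$, we therefore put
$$V(\varepsilon)=\min_{m\in[0,1]}E\{(X-m)^2I(\xi\le\varepsilon)\},\qquad H(s)=e^{-s}K(s),$$
and
$$J(r)=\int_0^\infty V(rs)H(s)\,ds,\qquad r_n=\max\{r\in(0,1]:\ n r^2J(r)\le1\}.\tag{2}$$
The function $V$ is non-decreasing, at most $1/4$, and constant on $[1,\infty)$. By dominated convergence $J$ is continuous on $(0,\infty)$. Hence $nr_n^2J(r_n)=1$ whenever $r_n<1$. With perfect compliance, $V\equiv\operatorname{var}(X)$ and $r_n$ has the usual order $\{n\operatorname{var}(X)\}^{-1/2}$.

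## 4. Optimal estimation of the marginal hazard ratio

**Theorem 1.** Let $Q$ be any first stage and let $\Gamma\in(1,\infty]$.

(i) For every $n$, $R_n\ge c_1r_n$, where $c_1>0$ depends only on $(\alpha,B,\Gamma,K)$.

(ii) For every sequence of estimators $\hat\beta_n$ and every positive sequence $a_n=o(r_n)$, there is a single $P\in\mathcal P$ under which $\hat\beta_n-\beta$ is not $O_P(a_n)$.

For $X\in\{0,1\}$, both statements remain true when $P(X=1\mid w,u)$ is required to be an increasing function of $P(X=1\mid w)$ for every $u$. $\square$

The last sentence shows that assuming there are no defiers does not help.

**Theorem 2.** Suppose that the treatment is finite-valued or continuous. Suppose also that $\Gamma<\infty$ or that follow-up is limited. Then $R_n\le c_2r_n$ for every $n$. The constant $c_2$ depends only on $(\alpha,B,\Gamma,K)$ and on the set of treatment levels or, in the continuous case, the marginal law of $X$. $\square$

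The rate $r_n$ does not involve $\Gamma$. With limited follow-up, an odds bound of $1.01$ therefore gives the same rate as no bound at all.

**Corollary 1.** For any $Q$ and any $\Gamma\in(1,\infty]$, an estimator with $\hat\beta_n-\beta=O_P(n^{-1/2})$ under every $P\in\mathcal P$ exists if and only if $V(0)>0$. $\square$

The condition $V(0)>0$ says that the instrument determines the treatment of a positive fraction of subjects, and that these subjects do not all receive the same treatment. They form a randomized trial with perfect compliance, which is the case covered by Theorem 1 of [6]. In every other design, no estimator satisfies the root-$n$ conclusion of Theorem 3 of [6] throughout $\mathcal P$.

The next result says exactly what an ordinary instrument contributes.

**Theorem 3.** Let $X\in\{0,1\}$, $\Gamma<\infty$ and $K\equiv1$. Assume overlap: $q_x=\operatorname{ess\,inf}P(X\ne x\mid W)>0$ for $x=0,1$. Put
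$$L_x=\log\frac{1+(\Gamma-1)q_x}{1-(1-\Gamma^{-1})q_x}.$$
Then
$$\lim_{n\to\infty}R_n\log n=\frac{\min(L_0,L_1)+e^B\max(L_0,L_1)}{2}.$$
The limit is unchanged if we also impose the condition $W\perp(T,C)\mid X$ of [6]. $\square$

In this setting $\beta$ is identified even when $W\perp X$. The instrument affects only the constant, and only through its two extreme propensity scores. For example, with $\Gamma=2$ and balanced treatment, 92% compliance in both arms gives $L_x=0.118$, while an irrelevant instrument gives $L_x=0.693$.

## 5. Rates in particular designs

**Corollary 2.** Assume the conditions of Theorem 2 and $\operatorname{var}(X)>0$.

(a) Suppose that $V$ vanishes near zero. Then $R_n\asymp1/\log n$ if $K(s)\ge e^{-\kappa s}$ for some $\kappa\ge 0$ and all $s$. If follow-up is limited, $R_n$ is bounded away from zero.

(b) Let $W$ be a fair coin and $X$ be binary, with $P(X\neq W\mid W)=q$ and $K\equiv1$. Then, uniformly in $n$ and $q\in[0,1/2]$,
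$$R_n\asymp n^{-1/2}+\frac{q}{\log(2+nq^2)}.$$

(c) Let $X=I(aW+\epsilon>0)$, where $a>0$ and $W,\epsilon$ are independent standard normal variables. Let $\varrho=a^2/(1+a^2)$ be the latent first-stage $R^2$. Then
$$R_n=n^{-\varrho/(1+\varrho)+o(1)}.$$

(d) Let $Q$ be the first stage simulated in [6]. That is, $X=I\{\alpha_U(U_0-1)+\alpha_WW+\epsilon<0\}$, with $\alpha_U,\alpha_W>0$, with $W,\epsilon$ as in (c), and with $U_0$ an independent unit exponential variable. Then
$$R_n=\exp\Big\{-(1+o(1))\frac{\alpha_W}{\alpha_U}\sqrt{2\log n}\Big\}.\qquad\square$$

Part (a) covers every continuous treatment, whatever the instrument. It also covers a binary treatment with a binary instrument and non-compliance in at least one arm. By part (b), a trial keeps the root-$n$ rate exactly when $q=O(n^{-1/2})$.

## 6. Discussion

The root-$n$ rates in [4, 5] depend on the no-interaction and rank invariance assumptions made there. Instrument validity, proportional hazards, monotonicity and a bound on the confounding cannot replace those assumptions, even taken together. The simulated model of [6] has rank invariance. Corollary 2(d) describes what can be guaranteed from its first stage when that extra structure is not assumed.

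The difficulty also affects the simplest data. One of the two models in the proof of Theorem 1(i) has no confounding and no treatment effect. At that model, any interval with coverage $1-\alpha$ throughout $\mathcal P$ has length at least $2c_1r_n$ with probability at least $1/2-\alpha$.

Our estimators serve to show that the bounds are sharp. They use the first stage and may rely on very late follow-up, so we do not propose them for routine analysis. We have not treated measured covariates, and Theorem 2 does not cover treatments that are neither finite-valued nor continuous. For continuous treatments, our least favorable models have $S_x(t\mid u)$ discontinuous in $x$. Structural restrictions on the individual dose response define a different problem.

## Appendix: Proofs

Throughout, $\lesssim$ hides constants with the dependence allowed in the statement being proved.

### Auxiliary results

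*Proof of Lemma 1.* Let $\Gamma<\infty$. Assumption 5 gives $\pi=0$ when $p=0$, and otherwise
$$1-(1-\Gamma^{-1})(1-p)\le p/\pi\le1+(\Gamma-1)(1-p).$$
So the law of $X$ given $(w,u)$ has a density $\rho(x,w,u)\in[\Gamma^{-1},\Gamma]$ with respect to $Q(dx\mid w)$. Thus $1/\rho$ lies between the bounds in (1) when $\xi=1$. Taking $D=\{x\}$ shows the same when $\xi<1$. By Assumptions 1 and 2,
$$G_{x,w}(t)=E\{S_x(t\mid U)\rho(x,w,U)\},\tag{3}$$
and (1) follows.

For any $\Gamma$, if $\xi<1$ then (3) holds with $\rho=P(X=x\mid w,u)/(1-\xi)$. The variable $1-(1-\xi)\rho(x,w,U)$ is non-negative with mean $\xi$. Hence $0\le S_x-(1-\xi)G_{x,w}\le\xi$, which gives $|S_x-G_{x,w}|\le\xi$. This inequality is trivial if $\xi=1$. In both uses of (3), $\rho$ is bounded in $u$, so $G_{x,w}$ inherits absolute continuity from $S_x$. $\square$

**Lemma 2.** Let $D$ be an event determined by $(W,X)$ such that $A(t)=-\log P(T>t\mid D)$ is finite and continuous. Let $\hat A$ be the Nelson–Aalen estimator computed from the subjects in $D$, and put $v=e^{A(t^*)}/\{nP(D)P(C>t^*)\}$. Then, for $z>0$,
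$$P\Big(\sup_{t\le t^*}|\hat A(t)-A(t)|>z\Big)\le v+2v/z^2.$$

*Proof.* The number at risk $Y(t)$ is binomial with success probability $y(t)\ge P(D)e^{-A(t)}P(C>t^*)$ for $t\le t^*$. So $P\{Y(t^*)=0\}\le e^{-1/v}\le v$. Outside this event, $\hat A-A$ coincides on $[0,t^*]$ with the martingale $\hat A-\int I(Y>0)\,dA$. Its second moment at $t^*$ is
$$\int_0^{t^*}E\{I(Y>0)/Y\}\,dA\le\int_0^{t^*}\frac{2}{ny}\,dA\le2v.$$
Doob's maximal inequality finishes the proof. $\square$

The next lemma is a converse of Lemma 1, up to constants. Partition $[0,1]$ into the $2^l$ dyadic intervals of level $l\ge1$, and let $\mathcal I_l(x)$ be the one containing $x$. Put
$$\xi_l(x,w)=P\{X\notin \mathcal I_l(x)\mid W=w\}.$$
Then $\xi_l\uparrow\xi$ as $l\to\infty$.

**Lemma 3.** Let $\Gamma<\infty$ and $\gamma=(\Gamma-1)/\{2(\Gamma+1)\}$. Let $\bar\xi=\sum_k\nu_k\xi_{l_k}$ for some probability weights $\nu_k$ and levels $l_k$. Let $f_x>0$ and $g_{x,w}$ be jointly measurable densities on $(0,\infty)$ with $|g_{x,w}/f_x-1|\le\gamma\bar\xi(x,w)$. Then there is a model with first stage $Q$, satisfying Assumptions 1, 2 and 5, in which $S_x$ has density $f_x$ and $G_{x,w}$ has density $g_{x,w}$.

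*Proof.* Let $U$ be independent of $W$. It consists of an index $N$ with law $(\nu_k)$ and, independently, one independent uniform variable $\zeta_{\mathcal I}$ for each dyadic interval $\mathcal I$. Write $\mathcal I(x)=\mathcal I_{l_N}(x)$, and let $T_x$ be the $\zeta_{\mathcal I(x)}$-quantile of $f_x$. Then $T_x$ has density $f_x$ and is independent of $N$. Put
$$a_x=\frac{g_{x,w}(T_x)/f_x(T_x)-1}{\bar\xi(x,w)},$$
with $0/0=0$. We have $|a_x|\le\gamma$ and $E(a_x\mid N)=0$. Given $(w,u)$, draw $X$ with density
$$\rho(x,w,u)=1+\int_{y\notin \mathcal I(x)}(a_x-a_y)\,Q(dy\mid w)\tag{4}$$
with respect to $Q(dx\mid w)$, and set $T=T_X$.

We have $\rho\ge1-2\gamma>0$. The function $I\{y\notin\mathcal I(x)\}(a_x-a_y)$ is antisymmetric in $(x,y)$, so $\rho$ integrates to one. For the same reason, pairs in $D\times D$ contribute nothing to $\pi-p$ in Assumption 5, and so $|\pi-p|\le2\gamma p(1-p)$. The odds ratio and its inverse are therefore at most $(1+2\gamma)/(1-2\gamma)=\Gamma$.

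Given $N$, each $a_y$ with $y\notin\mathcal I(x)$ is centered and independent of $T_x$. Thus $E(\rho\mid N,T_x)=1+\xi_{l_N}a_x$. Averaging over $N$ gives
$$E(\rho\mid T_x)=1+\bar\xi a_x=g_{x,w}(T_x)/f_x(T_x).$$
In particular $E\rho=1$, so the first stage is $Q$. By (3), $G_{x,w}$ has density $g_{x,w}$. $\square$

### Proof of Theorem 1

The class $\mathcal P$ grows with $\Gamma$, so we may assume $\Gamma<\infty$. We use the two-point method [17]. For (ii) we add the device of an infinite random binary sequence, as in [18].

*Step 1: the models.* Take sample sizes $n_k$, probability weights $\nu_k$ and a constant $0<c\le\min(B,\gamma/6)$, all to be chosen below. Put
$$b_k=s_0r_{n_k}/4,\qquad \delta_k=c\nu_kb_k,\qquad \psi(y)=\min\{1,\max(0,y)\}.$$
Let $m_k(t)=E\{X\mid\xi\le b_k(t+1)\}$, or $0$ if this event is null. It attains the minimum defining $V(b_k(t+1))$. For $\omega\in\{0,1\}^{\mathbb N}$ and $z\in[0,1]^{\mathbb N}$, let $f_x(\cdot\,;z)$ be the density with hazard
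$$h_x(t;z)=\exp\Big[\sum_k\omega_k\delta_k\{x-m_k(t)\}\,\psi(t+1-z_k/b_k)\Big].$$
All these hazards lie in $[1/2,2]$.

Both the supremum and the integral over $t$ of $|\psi(t+y)-\psi(t+y')|$ are at most $|y-y'|$. Since $\log f_x=\log h_x-\int_0^t h_x$ and $h_x\le2$, we obtain
$$|\log f_x(t;z)-\log f_x(t;z')|\le3c\sum_k\nu_k|z_k-z_k'|.\tag{5}$$

Take $f_x=f_x(\cdot\,;0)$. Because $\psi(t+1)=1$, these densities satisfy Assumption 3 with
$$\beta_\omega=\sum_k\omega_k\delta_k\in[0,B],\qquad \Lambda(t)\ge t/2.$$
Take $g_{x,w}=f_x(\cdot\,;z)$ with $z_k=\xi_{l_k}(x,w)$, for levels $l_k$ chosen in Step 2. By (5), $|g_{x,w}/f_x-1|\le6c\bar\xi\le\gamma\bar\xi$. Apply Lemma 3 and add an independent $C$ with $P(C>t)=K(t/2)\ge K(\Lambda(t))$. This defines $P_\omega\in\mathcal P$.

*Step 2: neighboring models are close.* Let $\omega$ and $\omega'$ differ only in coordinate $k$. Let $h$ and $h'$ be the corresponding hazards of $T$ given $(X,W)$. The laws of $(W,X,C)$ agree, so the Kullback–Leibler divergence for one observation is
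$$\mathrm{KL}=E\int_0^\infty P_\omega(T\wedge C>t\mid X,W)\,\{h\log(h/h')-h+h'\}\,dt.$$
The probability in the integrand is at most $H(t/2)$. The term in braces is at most $2\log^2(h'/h)$, because $h\le2$ and $e^y-1-y\le y^2$ for $|y|\le1$. Therefore
$$\mathrm{KL}\le2\delta_k^2\int_0^\infty H(t/2)\,E\big[\{X-m_k(t)\}^2I\{\xi_{l_k}\le b_k(t+1)\}\big]\,dt.\tag{6}$$

As $l\to\infty$, the events $\{\xi_l\le\varepsilon\}$ decrease to $\{\xi\le\varepsilon\}$. So, as $l_k\to\infty$, the integral in (6) decreases to
$$\int_0^\infty H(t/2)V(b_k(t+1))\,dt\le2J(4b_k)+2V(2b_k)\lesssim J(r_{n_k}).$$
The first inequality uses $V(b(t+1))\le V(2bt)+V(2b)$. The second uses
$$J(r)\ge\tfrac12s_0H(s_0)V(s_0r/2),\tag{7}$$
which follows by restricting the integral in (2) to $[s_0/2,s_0]$.

Choose $l_k$ so that the integral in (6) is within $1/n_k$ of its limit. This choice does not depend on $\omega$. By (2),
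$$n_k\mathrm{KL}\lesssim c^2\{n_kr_{n_k}^2J(r_{n_k})+1\}\le2c^2.$$
By Pinsker's inequality we can fix $c$, depending only on $(\alpha,B,\Gamma,K)$, so that the two laws of $n_k$ observations are within $1/2-\alpha$ in total variation.

*Step 3: conclusion.* Since $|\beta_\omega-\beta_{\omega'}|=\delta_k$, any estimator based on $n_k$ observations satisfies
$$\tfrac12P_\omega(|\hat\beta-\beta_\omega|\ge\delta_k/2)+\tfrac12P_{\omega'}(|\hat\beta-\beta_{\omega'}|\ge\delta_k/2)\ge\tfrac14+\tfrac\alpha2>\alpha.\tag{8}$$

For (i), take $n_1=n$, $\nu_1=1$ and $\omega=0$. This gives $c_1=cs_0/8$. The model $P_0$ has no effect and no confounding. Under $P_0$, an interval with coverage $1-\alpha$ throughout $\mathcal P$ contains both $0$ and $\delta_1$ with probability at least $1-2\alpha-(1/2-\alpha)$. This proves the claim in Section 6.

For (ii), take $\nu_k=2^{-k}$. Since $a_n=o(r_n)$, we can choose increasing $n_k$ with $\delta_k/2\ge ka_{n_k}$. Give $\omega$ independent fair coordinates. By (8) and the reverse Fatou lemma,
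$$E_\omega\limsup_k P_\omega(|\hat\beta_{n_k}-\beta_\omega|\ge ka_{n_k})\ge1/4.$$
Some $\omega$ therefore has a positive limit superior, which proves (ii).

Finally, let $X$ be binary, so that $\xi_l=\xi$. Write $p=P(X=1\mid w)$ and $\ell_x(q)=f_x(T_x;(q,q,\dots))/f_x(T_x)$. Then (4) becomes
$$P(X=1\mid w,u)=p+p\{\ell_1(1-p)-1\}-(1-p)\{\ell_0(p)-1\}.$$
By (5), $\ell_x$ is $\gamma$-Lipschitz, and $\ell_x(0)=1$. The right side is therefore Lipschitz in $p$, with derivative at least $1-2\gamma>0$ almost everywhere. $\square$

### Proof of Theorem 2

Write $r=r_n$, and let $r_*<1$ be a small constant. If $r>r_*$, the estimator $\hat\beta=0$ has error at most $(B/r_*)r$. So assume $r\le r_*$, in which case $nr^2J(r)=1$.

*Step 1: a level of the cumulative hazard.* The function $F(s)=nr^2V(rs)K(s)e^{-s/2}$ has mean $1/2$ under the density $e^{-s/2}/2$. Hence $F(s')\ge1/2$ for some $s'$. If $s'<s_0$, then $F(s_0)\ge H(s_0)/2$. If $s'>1/r$, then $F(1/r)\ge F(s')$. So there is $s\in[s_0,1/r]$ such that, with $\varepsilon=rs\le1$,
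$$nr^2V(\varepsilon)K(s)e^{-s/2}\gtrsim1.\tag{9}$$

*Step 2: two groups.* We find points $x_0,x_1$ with $|x_1-x_0|\gtrsim1$, and events $D_0,D_1\subset\{\xi\le\varepsilon\}$, such that
$$|X-x_j|\le r\ \text{ on }D_j,\qquad P(D_j)\gtrsim V(\varepsilon)/s.$$

If $X$ has $M$ levels, let $x_0,x_1$ be the two most probable levels within $\{\xi\le\varepsilon\}$, in that order. Put $D_j=\{X=x_j,\ \xi\le\varepsilon\}$. Taking $m=x_0$ in the definition of $V$ gives $V(\varepsilon)\le MP(D_j)$. This suffices because $s\ge s_0$.

If $X$ is continuous, then $\xi\equiv1$ and (9) forces $s=1/r$. The lower and upper thirds of the law of $X$ lie a positive distance apart. Each contains an interval of length at most $r$ and probability at least $r/6$. Use these two intervals for $D_0$ and $D_1$, with any point $x_j$ in each.

*Step 3: estimation within the groups.* Let $A_j$ and $\hat A_j$ be as in Lemma 2 for $D_j$. Choose $t^*$ with $\Lambda(t^*)=e^{-B}s/2$. Then $P(C>t^*)\ge K(s)$, and $\Lambda_x(t^*)\le s/2$ for all $x$.

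On $D_j$ and for $t\le t^*$, we have $|\log G_{x,w}(t)+\Lambda_x(t)|\lesssim\varepsilon$. For $\Gamma<\infty$ this is Lemma 1. With limited follow-up, (9) gives $s<\bar s$. Then $S_x(t)\ge e^{-\bar s/2}$ and $\varepsilon\le r_*\bar s$, so the bound follows from $|S_x-G_{x,w}|\le\varepsilon$ when $r_*$ is small. In either case $A_j$ is continuous.

Also $|\Lambda_x(t)-\Lambda_{x_j}(t)|\le Brs/2$ on $D_j$. Averaging $G_{x,w}$ over $D_j$ gives
$$\sup_{t\le t^*}|A_j(t)-\Lambda_{x_j}(t)|\lesssim\varepsilon.$$
In particular $e^{A_j(t^*)}\lesssim e^{s/2}$. By (9), the quantity $v$ of Lemma 2 satisfies
$$v\lesssim r^2s\le\min(r,\varepsilon^2/s_0).$$
Hence there is a constant $M_1$ such that, for small $r_*$ and with probability at least $1-\alpha$,
$$\max_j\sup_{t\le t^*}|\hat A_j(t)-\Lambda_{x_j}(t)|\le M_1rs.\tag{10}$$

*Step 4: the estimator.* Let $a=e^{-2B}s/4$ and $\hat t=\inf\{t:\hat A_0(t)\ge a\}$. Put
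$$\hat\beta=\frac{\log\hat A_1(\hat t)-\log\hat A_0(\hat t)}{x_1-x_0},$$
with $\hat\beta=0$ if this is undefined. Take $r_*$ so small that $M_1rs\le e^{-B}a/4$, and suppose that (10) holds.

Since $\Lambda_{x_0}(t^*)\ge2a$, we have $\hat t\le t^*$. It follows that $\Lambda_{x_0}(\hat t)\ge a/2$ and $\Lambda_{x_1}(\hat t)\ge e^{-B}a/2$. So $|\log\{\hat A_j(\hat t)/\Lambda_{x_j}(\hat t)\}|\lesssim r$ for $j=0,1$. Since $\log(\Lambda_{x_1}/\Lambda_{x_0})=\beta(x_1-x_0)$, we conclude that $|\hat\beta-\beta|\lesssim r$. $\square$

### Proof of Theorem 3

Put $y_x^+=\log\{1+(\Gamma-1)q_x\}>0$ and $y_x^-=\log\{1-(1-\Gamma^{-1})q_x\}<0$, so that $L_x=y_x^+-y_x^-$. Fix a small $\eta>0$.

*Upper bound.* Let $y^\pm_{x,\eta}$ and $L_{x,\eta}$ be the same quantities with $q_x+\eta$ in place of $q_x$. The event $D_x=\{X=x,\ \xi\le q_x+\eta\}$ has positive probability. By (1), its cumulative hazard $A_x$ satisfies
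$$y^-_{x,\eta}\le A_x-\Lambda_x\le y^+_{x,\eta}.$$
Put $\tilde A_x=\hat A_x-(y^+_{x,\eta}+y^-_{x,\eta})/2$, and choose $t^*$ with $\max_x\Lambda_x(t^*)=(1-\eta)\log n$. Lemma 2 applies with $v=O(n^{-\eta})$. So, with probability tending to one uniformly over $\mathcal P$,
$$|\tilde A_x-\Lambda_x|\le L_{x,\eta}/2+\eta\quad\text{on }[0,t^*],\qquad x=0,1.$$

Let $\hat t$ be the first time at which $\max_x\tilde A_x\ge(1-2\eta)\log n$, and put $\hat\beta=\log\{\tilde A_1(\hat t)/\tilde A_0(\hat t)\}$. On the event above and for large $n$, we have $\hat t\le t^*$. Moreover, one of the $\Lambda_x(\hat t)$ is at least $(1-3\eta)\log n$, and the other is at least $e^{-B}$ times that. Therefore
$$|\hat\beta-\beta|\le(1+o(1))\sum_x\frac{L_{x,\eta}/2+\eta}{\Lambda_x(\hat t)}\le\frac{\min_xL_{x}+e^B\max_xL_{x}+O(\eta)+o(1)}{2\log n}.$$
Now let $\eta\to0$.

*Lower bound.* By relabeling the treatments, assume $L_0\ge L_1$. Fix $b\in(0,B)$ and put $\tau=(1+\eta)e^{-b}\log n$. We build two models. The first uses $(y_0,y_1)=(y_0^+,y_1^-)$ and the second uses $(y_0,y_1)=(y_0^-,y_1^+)$.

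On $[0,\tau]$, give $f_x$ the hazard $e^{bx}-(1-\eta)y_x/\tau$, and let $\beta$ be the resulting log hazard ratio. On the same interval, give $g_x$ the hazard $e^{bx}$. After $\tau$, give both densities the hazard $e^{\beta x}$. For large $n$ the $f_x$ satisfy Assumption 3, and the two values of $\beta$ differ by
$$(1+o(1))\,\frac{1-\eta}{1+\eta}\,\frac{e^bL_0+L_1}{\log n}.\tag{11}$$
The ratio $\ell_x=g_x/f_x$ satisfies, uniformly in $t$,
$$\log\ell_x(t)=-(1-\eta)y_x\,(t\wedge\tau)/\tau+O(1/\tau).\tag{12}$$

Let $U=(T_0,T_1)$ be independent of $W$, with independent components of densities $f_0$ and $f_1$. Write $p=P(X=1\mid w)\in[q_0,1-q_1]$. Assumption 5 requires the treatment probability to lie between
$$\pi^-=\frac{p}{p+\Gamma(1-p)}\qquad\text{and}\qquad\pi^+=\frac{\Gamma p}{\Gamma p+1-p}.$$
Both are bounded away from $p$, uniformly in $w$. Let $\pi^*=\pi^+$ in the first model and $\pi^*=\pi^-$ in the second. Put
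$$\pi_1=p\,\ell_1(T_1),\qquad \pi_0=1-(1-p)\ell_0(T_0),\qquad Z_x=\frac{\pi^*-\pi_x}{\pi^*-p}.$$
For fixed $w$, the variables $Z_0$ and $Z_1$ are independent with mean one.

In the first model, (12) gives for large $n$
$$1-o(1)\le\ell_1\le e^{-y_1^-}\le\frac{\pi^+}{p},\qquad \frac{1-\pi^+}{1-p}\le e^{-y_0^+}\le\ell_0\le1+o(1).$$
In the second, it gives
$$\frac{\pi^-}{p}\le e^{-y_1^+}\le\ell_1\le1+o(1),\qquad 1-o(1)\le\ell_0\le e^{-y_0^-}\le\frac{1-\pi^-}{1-p}.$$
In both cases $0\le Z_x\le1+o(1)$ uniformly. Define
$$\pi=P(X=1\mid w,u)=\pi^*-(\pi^*-p)Z_0Z_1,\qquad T=T_X.$$
Then $\pi\in[\pi^-,\pi^+]$ for large $n$, and $E(\pi\mid T_x)=\pi_x$. So the model belongs to $\mathcal P$, and $T$ has density $g_x$ given $(X,W)=(x,w)$. In particular $W\perp(T,C)\mid X$.

The two observed laws differ only on $\{X=1,T>\tau\}$, which has probability at most $n^{-1-\eta}$. The laws of the two samples are therefore within $n^{-\eta}$ in total variation. As in (8), $R_n$ is at least half of (11) for large $n$. Let $\eta\to0$ and $b\to B$. $\square$

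### Proofs of the corollaries

*Proof of Corollary 1.* Suppose $V(0)=0$. By dominated convergence $V(\varepsilon)\to0$ as $\varepsilon\to0$, so $J(r)\to0$ as $r\to0$. Then (2) gives $\sqrt n\,r_n\to\infty$, and Theorem 1(ii) applies with $a_n=n^{-1/2}$.

Suppose $V(0)>0$. By Lemma 1, the subjects with $\xi=0$ follow an ordinary Cox model. Its covariate is bounded and non-constant, censoring is independent, and failures are observed with positive probability. The partial likelihood estimator on this subsample is root-$n$ consistent [19]. $\square$

*Proof of Corollary 2.* By Theorems 1 and 2, it suffices to evaluate $r_n$.

(a) Let $V(\varepsilon_0)=0$ with $\varepsilon_0>0$. In the first case,
$$\frac{V(1)}{1+\kappa}e^{-(1+\kappa)/r}\le J(r)\le e^{-\varepsilon_0/r},$$
which gives $r_n\asymp1/\log n$. In the second, $J(r)=0$ for $r\le\varepsilon_0/\bar s$.

(b) Here $V=0$ on $[0,q)$ and $1/8\le V\le1/4$ on $[q,\infty)$. Hence $nr_n^2e^{-q/r_n}\asymp1$. The case $q=0$ is immediate. Otherwise $y=q/r_n$ satisfies $y^2e^y\asymp nq^2$. Thus $y\asymp\sqrt n\,q$ when $nq^2\le1$, and $y\asymp\log(2+nq^2)$ when $nq^2>1$.

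(c) and (d) For binary $X$ and $\varepsilon\le1/2$,
$$V(\varepsilon)\asymp\min_xP(X=x,\ \xi\le\varepsilon)\asymp\min_xP\{\xi(x,W)\le\varepsilon\}.$$
In (c), with $\Phi$ the standard normal distribution function, this gives
$$V(\varepsilon)\asymp\Phi\{\Phi^{-1}(\varepsilon)/a\}=\varepsilon^{1/a^2+o(1)}.$$
In (d), $\xi(1,w)\asymp e^{\alpha_Ww/\alpha_U}$ as $w\to-\infty$, while $\xi(0,w)\le\Phi(\alpha_U-\alpha_Ww)$ decays faster as $w\to\infty$. Hence
$$\log V(\varepsilon)\sim-\frac{\alpha_U^2}{2\alpha_W^2}\log^2\varepsilon.$$

In both designs $J>0$, so $r_n\to0$. By (7), $nr_n^2V(s_0r_n/2)\lesssim1$. Taking logarithms gives the stated upper bounds on $r_n$, and in particular $r_n\log n\to0$. Splitting the integral in (2) at $s=\log n$ gives $J(r)\le V(r\log n)+1/(4n)$. Hence $nr_n^2V(r_n\log n)\ge3/4$ for large $n$, and taking logarithms gives the matching lower bounds. $\square$
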